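# GENERIC RECOVERY OF QUASI-CONVEX PROGRAMS FROM THEIR TOTAL RESPONSE

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Luenberger's multiplier theorem [1] replaces the constraints of a quasi-convex program by one weighted constraint. When $N$ programs draw on the same $n$ resources, such a multiplier coordinates them through budgets: each program minimizes its own objective subject to a bound on its weighted use of resources. This is also the model of market demand, and a long-standing question is how much of the individual programs survives in the sum of their solutions. For $N\ge n$, every analytic function satisfying the budget identity is locally such a sum [2], [3]. For smaller $N$ the sum is subject to restrictions [4]–[6]. The individual programs, however, have been recovered only from further information, such as independent variation of the budgets [7], resources used by one program alone [8], [9], or membership in a special class of objectives [10].

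We show that for $N\le n-2$ no such information is needed. Suppose that the solutions are smooth and that each program's share of the total budget is independent of the size of that budget. Then, for generic objectives, the sum of the solutions on any connected open set has only one decomposition into at most $N$ programs. It determines the number of programs, their shares and their separate solutions, and hence, locally, the level sets of their objectives. For known, distinct, constant shares, each solution is generically a fixed rational function of finitely many derivatives of the sum.

The bound $n-2$ is exact: for $N\ge n-1\ge2$, local uniqueness fails for every regular analytic system. We also characterize the analytic functions that are locally sums for $n-1$ regular programs, and settle the fixed-budget case of a question of Chiappori, Ekeland and Browning [11].

**2. Responses of quasi-convex programs.** Let $n\ge3$ and $d=n-1$. We normalize the multiplier as $\lambda=(q,1)$ with $q\in R^d$, and consider problems of the form

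$$\text{minimize}\quad f(z)\quad\text{subject to}\quad \lambda\cdot z\le w(q)m,\qquad z\in\Omega. \tag{1}$$

Here $\Omega\subset R^n$ is convex, $f$ is continuous and quasi-convex, $m$ is the total budget, and $w(q)>0$ is the *share* of the program. One may think of $f$ as the primal function, in the sense of [1], of a larger program. Fixed budgets with an unnormalized multiplier are included, since division by $\lambda_n$ gives constant shares and a variable $m$.

Smooth means $C^\infty$. We write $\partial_a=\partial/\partial q_a$ and $\nabla=(\partial_1,\dots,\partial_d)^T$. Differentiation in $m$ is denoted by $\partial$ or by a prime. Superscripts $a,b,1,2$ on vectors denote components.

The program is *smooth* on an open set $U$ of pairs $(q,m)$ if $w$ is smooth and (1) has a unique solution $z(q,m)$, which is smooth and exhausts the budget. The vector $x(q,m)$ of the first $d$ components of $z$ is the *response*. The last component is determined by the budget.

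The program is *regular* on a bounded open set $U$ if $w$ is smooth and positive near $\bar U$ and:

(i) $\Omega$ is compact, $f$ is smooth near $\Omega$ with nonvanishing gradient, and its Hessian is positive definite on the hyperplane orthogonal to the gradient;

(ii) the solution of (1) is interior to $\Omega$ for every $(q,m)\in\bar U$.

The solution of a regular program is characterized by $\operatorname{grad}f=-\beta\lambda$ with $\beta>0$ and $\lambda\cdot z=wm$. By the implicit function theorem such a program is smooth, and it remains regular under small $C^2$ changes of $f$. Since these equations give $(q,m)$ in terms of $z$, the solution map is a local diffeomorphism.

The next two lemmas are forms of classical integrability theory [12].

LEMMA 1. *For a smooth program let $\xi=(x-m\nabla w)/w$. Near each point there is a smooth function $V$, with $V'>0$ and with the same level sets as the dual function $\mu(q,m)=f(z(q,m))$, such that*

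$$\xi=-\nabla V/V'. \tag{2}$$

*The matrix*

$$S^{ab}=\partial_a x^b+\xi^a(x^b)' \tag{3}$$

*is symmetric and negative semidefinite. For a regular program one may take $V=-\mu$, and $S$ is negative definite.*

*Proof.* The function $\mu$ is continuous and strictly decreasing in $m$. Each level set is therefore locally a graph $m=e(q)/w(q)$ with $e$ continuous. At the multiplier $(\bar q,1)$, the solution belonging to a point of this graph costs $e(q)+x\cdot(\bar q-q)$. Hence
$$e(\bar q)\le e(q)+x\cdot(\bar q-q).$$
Interchanging $q$ and $\bar q$ and using continuity, we obtain $\nabla e=x$ along the graph. Thus the graph has slope $\xi$, and $e$ is smooth and concave with Hessian $S$. Every point lies on an integral surface of $dm=\xi\cdot dq$, so the Frobenius theorem supplies $V$.

For a regular program $\mu$ is smooth and $\mu'=-\beta w<0$. If $Sv=0$, motion along the level set in the direction $v$ leaves both $x$ and $z_n=e-q\cdot x$ stationary, so $v=0$.

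We call $V$ a *potential*. By Lemma 1, the share and the response determine locally the ordering that $f$ induces on the solutions.

LEMMA 2. *Let $w>0$ be constant, let $V$ be smooth near $(q_0,m_0)$ with $V'>0$, and define $\xi$ by (2) and $x=w\xi$. If (3) is negative definite at $(q_0,m_0)$, then near that point $x$ is the response of a regular program with share $w$.*

*Proof.* For $z=(y,z_n)$ put $\varphi_z(q)=V(q,(q\cdot y+z_n)/w)$. Its gradient is $V'(y/w-\xi)$. Let $z(q,m)=(x,wm-q\cdot x)$ and $z_0=z(q_0,m_0)$. Then $q_0$ is a critical point of $\varphi_{z_0}$, with Hessian $-V'S/w$. There are therefore closed balls $Q$ about $q_0$ and $\Omega$ about $z_0$ such that each $\varphi_z$, $z\in\Omega$, is strictly convex on $Q$ and has an interior minimizer $q(z)$, smooth in $z$.

The function $f(z)=-\min_Q\varphi_z$ is smooth, and its gradient is a negative multiple of $(q(z),1)$. It is quasi-convex, being a maximum of monotone functions of linear forms. For $(q,m)$ near $(q_0,m_0)$ we have $f(z(q,m))=-V(q,m)$. Any other feasible $z$ has a larger value, because either $\varphi_z(q)<V(q,m)$, or equality holds and $q$ is not critical for $\varphi_z$.

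Finally, a null direction of the Hessian of $f$ restricted to a tangent hyperplane would leave $q(z)$ and $(q(z),1)\cdot z$ stationary. This is impossible, since $z$ is a smooth function of these quantities.

A *system* consists of $N$ programs whose shares add to 1. It is smooth or regular if all its programs are. Since $\sum\nabla w_i=0$, its *total response* is

$$X=\sum_{i=1}^N x_i=\sum_{i=1}^N w_i\xi_i. \tag{4}$$

**3. The uniqueness theorem.** Some systems must be excepted from any uniqueness statement. For example, homothetic programs with constant shares have the total response of a single program [13]. The exceptions are removed by almost every perturbation.

THEOREM 1. *There is an integer $k$, depending only on $n$, with the following property. Let a regular system of $N\le n-2$ programs be given on $U$, and replace its objectives $f_i$ by $f_i+P_i$, where the $P_i$ are polynomials of degree at most $k$. For almost every sufficiently small $(P_1,\dots,P_N)$, the resulting system is determined by its total response. That is, any smooth system of at most $N$ programs having the same total response on a nonempty connected open set $U_0\subset U$ has exactly $N$ programs and, after renumbering, the same shares and responses on $U_0$.*

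The competing system need not be generic or near the given one, and its shares are unknown functions of $q$.

The proof first shows that two decompositions of a generic total have essentially the same first-order variations. It then shows that these variations determine the summands. This plan is borrowed from the use of Terracini's lemma for tensor decompositions [14], with differential operators in place of finite-dimensional tangent spaces. The idea that a generic overdetermined operator has a differential left inverse is found, in dual form, in [15, §2.3.8].

The case $N=1$ is trivial, so we assume $2\le N\le d-1$. We begin with power series, taking the point under consideration as the origin.

Let $K$ be a field of characteristic zero. A *formal system* consists of series $w_i\in K[[q]]$ and $V_i\in K[[q,m]]$ with $\sum w_i=1$, $w_i(0)\ne0$ and $V_i'(0)\ne0$. We define $\xi_i$ and $X$ by (2) and (4), and put
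$$E_{ij}=\xi_i^1(\xi_j^2)'-\xi_i^2(\xi_j^1)'.$$
The operators $\partial_a+\xi_i^a\partial$ annihilate $V_i$, and so do their commutators. Hence

$$\partial_1\xi_i^2-\partial_2\xi_i^1+E_{ii}=0. \tag{5}$$

Let $K_0$ be the field generated by the coefficients of the $w_i$. The system is *generic* if all the coefficients of $V_1,\dots,V_N$ are algebraically independent over $K_0$. The components of the vectors $\partial^j\xi_i(0)$, $j\ge0$, are then also algebraically independent over $K_0$. Indeed, they arise from the coefficients of $\nabla V_i(0,m)$ by invertible triangular linear maps over the field generated by $K_0$ and the coefficients of the $V_i(0,m)$. In particular, the matrix
$$B=(\xi_2-\xi_1,\dots,\xi_N-\xi_1)$$
has rank $N-1$.

Let $F$ be the field of fractions of $K[[q,m]]$. Let $\mathcal D=F[\partial_1,\dots,\partial_d,\partial]$ and $\mathcal D_0=F[\partial]$ be the rings of partial and ordinary differential operators over $F$. These are Noetherian domains. They therefore have division rings of fractions $\mathcal Q\supset\mathcal Q_0$, in which any finitely many elements have a common left denominator [16]. We regard columns of length $d$ as a right vector space, on which rows act as linear functionals.

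LEMMA 3. *For a generic formal system the following hold.*

(a) *If $\kappa=\pm1$ and $G$ is a $d\times(N-1)$ matrix over $K_0[[q]]$, the operator $T=B\partial+\kappa B'+G$ has a left inverse with entries in $\mathcal D_0$.*

(b) *The $2N+N^2$ series $\xi_i^1$, $\xi_i^2$, $E_{ij}$ are linearly independent over the field $\{c\in F: c'=0\}$.*

*Proof.* Put $r=N-1$. Let $H$ be the matrix expressing $Tu,\dots,\partial^{r-1}Tu$ in terms of $u,\dots,\partial^ru$. For (a) it suffices to show that $H$ has full column rank.

Consider first the special case in which $G=0$ and $B$ consists of the $r\times r$ identity matrix, the row $(m,m^2,\dots,m^r)$, and zero rows. Let $u$ be a polynomial vector of degree at most $r$ with $Tu\equiv0\pmod{m^r}$. The first $r$ rows show that $u$ is constant. The next gives $\sum_j jm^{j-1}u_j=0$, so $u=0$.

Thus, when $G=0$, some maximal minor of $H$ is a nonzero homogeneous polynomial in $B$ and its derivatives. For general $G$ this polynomial is the part of highest degree in the same minor. The minor is therefore nonzero at the origin, by algebraic independence.

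For (b), the Wronskian in $m$ is a polynomial with integer coefficients in the $\partial^j\xi_i$. It suffices to exhibit analytic functions of $m$ for which it is not zero. Take $\xi_i^1=e^{s_im}$ and $\xi_i^2=e^{t_im}$, with algebraically independent real $s_i,t_i$. Then
$$E_{ij}=t_je^{(s_i+t_j)m}-s_je^{(s_j+t_i)m}.$$
The exponents $s_i$, $t_i$, $s_i+t_j$ are distinct, $t_i\ne s_i$, and $t_it_j\ne s_is_j$. The functions are therefore linearly independent, and their Wronskian is not zero.

LEMMA 4. *Let $\Lambda=\nabla+A$ with $A\in\mathcal D_0^d$. If $r\le d-1$ and $M_1,\dots,M_r\in\mathcal D_0^d$ are independent over $\mathcal Q_0$, then $\Lambda,M_1,\dots,M_r$ are independent over $\mathcal Q$.*

*Proof.* Since $r<d$, there is a nonzero row $Z$ over $\mathcal Q_0$ with $ZM_j=0$ for all $j$. After clearing denominators, its entries lie in $\mathcal D_0$. Then $Z\Lambda=\sum_a Z_a\partial_a+ZA\ne0$. Applying $Z$ to a relation $\Lambda C_0+\sum M_jC_j=0$ gives $C_0=0$. The matrix $(M_1,\dots,M_r)$ has a left inverse over $\mathcal Q_0$, so the other $C_j$ vanish as well.

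LEMMA 5. *Let $(w_i,V_i)$ be a generic formal system, and let $(\tilde w_j,\tilde V_j)$ be any formal system over $K$ with $\tilde N\le N$ members and the same $X$. Then $\tilde N=N$, and the pairs $(\tilde w_j,\tilde\xi_j)$ are a rearrangement of the pairs $(w_i,\xi_i)$.*

*Proof.* Put $\gamma_i=\nabla w_i/w_i$ and

$$\Lambda_i=\nabla+\xi_i\partial-\xi_i'-\gamma_i\in\mathcal D^d, \tag{6}$$

and define $\tilde\gamma_j$ and $\tilde\Lambda_j$ similarly. A derivation $\delta$ of $K$ acts on series coefficientwise and commutes with $\nabla$ and $\partial$. Applying $\partial$ and $\delta$ to $(\nabla+\xi_i\partial)V_i=0$ gives
$$(\nabla+\xi_i\partial)V_i'=-\xi_i'V_i',\qquad(\nabla+\xi_i\partial)\,\delta V_i=-V_i'\,\delta\xi_i.$$
It follows that

$$w_i\,\delta\xi_i=\Lambda_i(-w_i\,\delta V_i/V_i'), \tag{7}$$

and likewise for the second system.

We first compare the spans of the operators (6). Fix $i$ and $\eta\in K[[q,m]]$. By genericity, and since derivations extend to larger fields in characteristic zero, there is a derivation of $K$ that vanishes on $K_0$ and satisfies $\delta V_i=-V_i'\eta/w_i$ and $\delta V_l=0$ for $l\ne i$. Applying it to the two expressions for $X$ gives

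$$\Lambda_i\eta=\sum_j\tilde\Lambda_j\tilde\eta_j+\sum_j\tilde\xi_j\,\delta\tilde w_j \tag{8}$$

for certain series $\tilde\eta_j$.

Let $Z$ be a row over $\mathcal D$ with $Z\tilde\Lambda_j=0$ for all $j$. The series $\delta\tilde w_j$ do not depend on $m$. By (8), $Z\Lambda_i\eta$ is therefore a combination, with factors independent of $m$, of the coefficients of the operators $Z\circ\tilde\xi_j$. These are finitely many elements of $F$, not depending on $\eta$.

Some nonzero $L\in\mathcal D_0$ annihilates all of them. This follows by induction, since $\partial-\varphi'/\varphi$ annihilates any $\varphi\ne0$. Thus $LZ\Lambda_i$ annihilates every series, and so is the zero operator. Since $\mathcal D$ is a domain, $Z\Lambda_i=0$.

Consequently each $\Lambda_i$ lies in the span of the $\tilde\Lambda_j$ over $\mathcal Q$. The columns $\Lambda_i-\Lambda_1$, $i\ge2$, form the matrix
$$T=B\partial-B'-G,\qquad G=(\gamma_2-\gamma_1,\dots,\gamma_N-\gamma_1).$$
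They are independent over $\mathcal Q_0$ by Lemma 3(a), so $\Lambda_1,\dots,\Lambda_N$ are independent over $\mathcal Q$ by Lemma 4. Hence $\tilde N=N$ and the two spans are equal.

We next show that the span determines the $\xi_i$. Fix $j$ and write
$$M=\tilde\Lambda_j-\Lambda_1=h\partial-h'-g,\qquad h=\tilde\xi_j-\xi_1,\quad g=\tilde\gamma_j-\gamma_1.$$
The columns of $(\Lambda_1,T,M)$ are dependent over $\mathcal Q$. The matrix $(T,M)$ has $N\le d-1$ columns, so by Lemma 4 these are dependent over $\mathcal Q_0$. This is the step that requires $N\le n-2$.

Thus $M=T\circ c$ for a column $c$ over $\mathcal Q_0$. Applying the left inverse of $T$ shows that the entries of $c$ lie in $\mathcal D_0$. Since $B$ has full column rank, composition with $T$ raises the order of a nonzero operator by exactly one. The entries of $c$ therefore lie in $F$.

Comparison of coefficients now gives
$$h=Bc,\qquad 2Bc'=Gc-g.$$
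Differentiating the second equation, we find that $B\partial+B'-G/2$ annihilates $c'$. By Lemma 3(a), $c'=0$. We have shown that
$$\tilde\xi_j=\sum_{i=1}^Nc_i\xi_i,\qquad\sum_i c_i=1,\qquad c_i'=0.$$

Substitute this in the identity (5) for $\tilde\xi_j$, and use (5) for each $\xi_i$. The result is
$$\sum_i\big(\xi_i^2\,\partial_1c_i-\xi_i^1\,\partial_2c_i\big)-\sum_ic_iE_{ii}+\sum_{i,l}c_ic_lE_{il}=0.$$
By Lemma 3(b), $c_ic_l=0$ for $i\ne l$. Hence one $c_i$ is 1 and the rest are 0. That is, $\tilde\xi_j=\xi_{\pi(j)}$ for some index $\pi(j)$.

Finally, the $\xi_i$ are affinely independent, so (4) gives $w_i=\sum_{\pi(j)=i}\tilde w_j$. Since no $w_i$ is zero, $\pi$ is a permutation and $\tilde w_j=w_{\pi(j)}$.

We now pass to finitely many derivatives. A *$k$-jet* is a real formal system whose series are polynomials of degree at most $k$. Call it *exceptional* if there is another $k$-jet, with at most $N$ members, such that the two series $X$ agree in all degrees less than $k$ but the pairs $(\tilde w_j(0),\tilde\xi_j(0))$ are not a rearrangement of the pairs $(w_i(0),\xi_i(0))$. By the Tarski–Seidenberg theorem, the exceptional jets form a semialgebraic set.

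LEMMA 6. *There is a $k$ such that, for every choice of $w=(w_i)$, the set of $V=(V_i)$ for which the $k$-jet $(w,V)$ is exceptional has measure zero.*

*Proof.* Suppose not, and for each $k$ choose a $w^{(k)}$ for which this set has positive measure. The $V$ whose coefficients are algebraically dependent over the countable field generated by the coefficients of $w^{(k)}$ form a null set. We can therefore choose an exceptional jet $(w^{(k)},V^{(k)})$ with algebraically independent coefficients, together with a competing jet.

Let $K$ be the ultrapower of $R$ by a nonprincipal ultrafilter on the indices $k$. Each sequence of corresponding coefficients defines an element of $K$. The number of competing members is constant on a set of the ultrafilter, so we obtain two formal systems over $K$.

A polynomial equation in finitely many coefficients holds in $K$ exactly when it holds for a set of indices in the ultrafilter. It follows that the first system is generic, that the two systems have the same $X$, and that none of the finitely many permutations matches their values at the origin. This contradicts Lemma 5.

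A truncation of an exceptional jet to a lower positive degree is exceptional. One value of $k$ therefore serves for all $N\le n-2$. The proof gives no numerical bound for it.

*Proof of Theorem 1.* Let $P=(P_i)$ range over a neighborhood of zero in which the system stays regular, and take the potentials $V_i=-\mu_i$. By the envelope theorem, the derivative of $V_i$ in the direction of a polynomial $\dot P_i$ is $-\dot P_i\circ z_i$. Each $z_i$ is a local diffeomorphism. For a fixed point of $U$, the map from $P$ to the Taylor polynomials of degree $k$ of the $V_i$ is therefore a submersion.

By Lemma 6, the jet at that point is exceptional only for a null set of $P$. By Fubini's theorem, for almost every $P$ the jet is nonexceptional at almost every point of $U$. By parametric transversality, for almost every $P$ zero is also a regular value of each $\xi_i-\xi_l$, $i\ne l$. Fix a $P$ with both properties.

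Let a competing system be given on $U_0$. It has local potentials by Lemma 1. It must therefore have $N$ members, and the pairs $(\tilde w_j,\tilde\xi_j)$ are a rearrangement of the pairs $(w_i,\xi_i)$ at almost every point. By continuity this holds at every point of $U_0$.

The set where two of the $\xi_i$ coincide is a finite union of relatively closed one-dimensional submanifolds. Since $n\ge4$, its complement in $U_0$ is connected and dense. There the rearrangement is unique and locally constant, so one permutation serves throughout $U_0$. The responses $x_i=w_i\xi_i+m\nabla w_i$ then agree as well.

The bound on the number of competing programs cannot be omitted. The two potentials $V\pm\varphi(q)$, each with share $w/2$, contribute the same term to (4) as $V$ does with share $w$.

**4. Recovery of the responses.** By a *differential polynomial* $\Delta[X]$ we mean a polynomial with constant real coefficients in the components of $X$ and finitely many of their derivatives.

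THEOREM 2. *Let $N\le n-2$, and let $w_1,\dots,w_N$ be distinct positive constants with sum 1. There are a differential polynomial $\Delta$ and vectors $R_1,\dots,R_N$ of differential polynomials such that every smooth system with these shares satisfies*

$$\Delta[X]\,x_i=R_i[X],\qquad i=1,\dots,N. \tag{9}$$

*For almost every small perturbation of such a regular system by polynomials of a sufficiently high degree, $\Delta[X]\ne0$ almost everywhere.*

*Proof.* We may assume $N\ge2$. Take the coefficients of the $V_i$ to be indeterminates, and let $K$ be an algebraic closure of the field they generate over $R$. Let $K_1$ be the subfield generated over $R$ by the coefficients of $X$.

An automorphism of $K$ over $K_1$ carries this generic system to a system with the same shares and the same $X$. Since the shares are distinct, Lemma 5 shows that it fixes each $\xi_i$. As $K$ is algebraically closed and of characteristic zero, the elements fixed by all such automorphisms are exactly those of $K_1$. The components of $w_i\xi_i(0)$ therefore lie in $K_1$.

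Clearing denominators gives (9) at the origin, with $\Delta[X](0)\ne0$ in $K$. This is an identity between polynomials in the $1/V_i'(0)$ and the coefficients of the $V_i$. We may substitute in it the Taylor coefficients of any smooth potentials at any point. The last assertion follows from the submersion and Fubini argument used for Theorem 1.

Theorem 2 also gives a complete local test wherever $\Delta[X]\ne0$. A smooth $X$ is there the total response of a regular system with the given shares if and only if the functions $x_i=R_i[X]/\Delta[X]$ have sum $X$ and their matrices (3), with $\xi_i=x_i/w_i$, are symmetric and negative definite. Necessity follows from (9) and Lemma 1, and sufficiency from the Frobenius theorem and Lemma 2.

With equal shares one can recover the responses only up to order. In the smallest case this can be done explicitly. Let $n=4$, $N=2$ and $w_1=w_2=\frac12$, and write $\xi_{1,2}=X\pm u$. Symmetry of (3) says that $\operatorname{curl}\xi_i+\xi_i\times\xi_i'=0$. Adding these equations gives
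$$C:=\operatorname{curl}X+X\times X'=-u\times u'.$$
Put $Y=C\times C'$ and $J=\det(u,u',u'')$. Then $Y=Ju$ and $Y\times Y'=-J^2C$. Wherever $Y\ne0$, the two responses are therefore
$$\tfrac12\Big(X\pm Y\sqrt{|C|/|Y\times Y'|}\Big).$$

**5. The number of programs.** With one more program, uniqueness is lost. For a function $X$ with values in $R^d$, put $S_X^{ab}=\partial_aX^b+X^a(X^b)'$. The necessary condition in the next theorem is of the kind found by Diewert [4].

THEOREM 3. *Let $X$ be analytic near a point, and let $w_1,\dots,w_{n-1}$ be positive constants with sum 1. Then $X$ is, near that point, the total response of a regular system with these shares if and only if $v^TS_Xv<0$ at the point for some $v$. In that case there is a continuum of such systems with different responses.*

*Proof.* Given a system of $d$ programs, the vectors $\xi_i-X$ are dependent by (4). Choose $v\ne0$ orthogonal to all of them at the point. Summing (3) gives $v^TS_Xv=\sum v^TS_iv<0$. This argument does not require constant shares.

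Conversely, take the point as the origin, and evaluate $X$, $X'$ and $S_X$ there. Choose affinely independent vectors $a_1,\dots,a_d$ in the hyperplane $X+v^\perp$ with $\sum w_ia_i=X$. Since $d\ge2$, there is a continuum of choices.

There is a symmetric negative definite matrix $A$ with $v^TA=v^TS_X$. Indeed, in an orthogonal basis beginning with $v$ only the first row and column are prescribed, and the remaining block may be a large negative multiple of the identity. The columns of $A-S_X$ lie in $v^\perp$, and the vectors $(1,a_i-X)$ span $R\times v^\perp$. Hence there are $r_i\in R^d$ with
$$\sum w_ir_i=0,\qquad\sum w_i(a_i-X)r_i^T=A-S_X.$$

Put $h_i=X'+r_i$ and
$$V_i^0=(1-h_i\cdot q)(m-a_i\cdot q)-\tfrac12q^TAq.$$
Up to terms of second order, the corresponding $\xi_i$ is $a_i+h_i(m-a_i\cdot q)+Aq$. Its matrix (3) at the origin is $w_iA$. By the choice of the $a_i$ and $r_i$, the $V_i^0$ satisfy

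$$\sum_{i=1}^d w_i\,\nabla V_i/V_i'=-X(q,m) \tag{10}$$

to first order at the origin.

Now use $q$ and $s=m+(v-X(0))\cdot q$ as coordinates. The derivative of the left side of (10) with respect to $\partial V_i/\partial s$ is $w_i(v+a_i-X(0))$. These $d$ vectors are independent, so (10) can be solved for the derivatives $\partial V_i/\partial s$.

The Cauchy–Kovalevskaya theorem gives an analytic solution equal to $V^0$ on $s=0$ and having the same first derivatives at the origin. Its second derivatives there are determined by these data and the differentiated equation, so they too are those of $V^0$. Lemma 2 now supplies regular programs, whose responses at the origin are $w_ia_i$.

It follows that no regular system of $N\ge n-1$ programs with analytic objectives and shares is locally determined by its total response. The first $n-1$ programs form a system, with their joint budget in the role of $m$. By Theorem 3 they can be replaced in a continuum of ways. If the shares are constant, they need not be changed. Thus the bound in Theorem 1 cannot be improved.

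THEOREM 4. *There is a nonzero differential polynomial $\Pi$ such that $\Pi[X]=0$ for every smooth system of at most $n-2$ programs.*

*Proof.* By splitting terms of (4) we may take $N=n-2$. The $(n-1)\binom{n+j}{n}$ Taylor coefficients of $X$ of degree at most $j$ are rational functions of at most
$$(n-2)\left[\binom{n+j+1}{n}+\binom{n+j-1}{n-1}\right]$$
coefficients of the $V_i$ and $w_i$. For large $j$ the second number is the smaller, so the coefficients of $X$ are algebraically dependent.

Chiappori, Ekeland and Browning [11] showed that $n/2+1$ agents suffice to decompose, at a point, a demand function with negative semidefinite Jacobian. They asked whether the same number suffices on a neighborhood. For fixed budgets and $n\ge6$ the answer is no.

To see this, let $Z(\lambda)$ be analytic, with $\lambda\cdot Z=1$ and negative definite Jacobian, and let $X(q,m)$ consist of the first $d$ components of $Z((q,1)/m)$. An arbitrarily small polynomial change in $X$ keeps the Jacobian negative definite near a given point and makes $\Pi[X]$ nonzero there. By Theorem 4, at least $n-1$ programs are then needed.

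That number is also enough. If $(q,m)$ moves with velocity $(v,v\cdot X)$, $v\ne0$, the velocity $u$ of $(q,1)/m$ satisfies $u\cdot Z=0$. Differentiating the budget identity then gives $v^TS_Xv=m\,u^T(DZ)u<0$, and Theorem 3 applies.

**6. Comparison with convex programming.** Suppose that smooth, strongly convex programs are coordinated by a Lagrange multiplier, so that each minimizes $f_i(z)+\lambda\cdot z$. The sum of their solutions is the solution of a single program, whose objective is the infimal convolution of the $f_i$. Two programs then cannot be distinguished from one, however many resources there are.

Under the constraint in (1), a convex program minimizes $f_i(z)+\beta_i\lambda\cdot z$ instead. The factor $\beta_i$ is the scale that the quasi-convex multiplier theorem leaves undetermined, and each program sets it separately to meet its own budget. The sum is in general no longer the solution of one program. By Theorem 1, for generic objectives and $N\le n-2$, it retains the response of each.
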